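# A Short Proof of Quantitative Stability for Stochastic Quasi-Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Zhang, Xu and Zhang for stochastic quasi-variational inequality problems whose feasible sets are defined by expectation cone constraints. We assume a compact convex decision set, cone-convex constraints satisfying a Slater condition at every decision, Lipschitz dependence on the parameter, and continuity of the unperturbed expectations. The last condition is used but not listed in the original work, and we show that the theorem is false without it. The proof rests on one inequality between two projections, obtained by separating a convex set from the origin. It needs no continuity or error bound for the feasible sets. It gives all three assertions of the theorem with the Hölder exponent $1/2$, which is best possible. The inverse growth function in the first assertion is taken as a generalized inverse, which agrees with the original one wherever that is defined.

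**Key words.** Stochastic quasi-variational inequality, quantitative stability, natural map, Slater condition, Lagrange multiplier

**AMS Subject Classifications.** 90C15, 90C31, 90C33.

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be compact, let $\mathcal Y\subset\mathbb R^m$ be nonempty, compact and convex, and let $\mathcal K$ be a closed convex cone in a finite dimensional normed space $W$. Let $F(x,y,\xi)\in\mathbb R^m$ and $G(x,y,z,\xi)\in W$ be continuous functions, where $\xi$ is a random vector with values in $\Xi\subset\mathbb R^k$. Given a parameter $x$ and a distribution $Q$ of $\xi$, the stochastic quasi-variational inequality problem (SQVIP) asks for $y\in\mathcal Y$ with

$$0\in\mathbb E_Q[F(x,y,\xi)]+\mathcal N_{\Gamma_Q(x,y)}(y),\qquad 
\Gamma_Q(x,y):=\{z\in\mathcal Y:\mathbb E_Q[G(x,y,z,\xi)]\in\mathcal K\}.\tag{1.1}$$

We write $S_Q(x)$ for its solution set. As in [12], $G$ is assumed throughout to be $(-\mathcal K)$-convex in $z$; see Section 2.2.

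Fix a reference pair $(x_0,P)$, and put

$$f(y):=\mathbb E_P[F(x_0,y,\xi)],\qquad g(y,z):=\mathbb E_P[G(x_0,y,z,\xi)],\qquad S:=S_P(x_0).$$

The set $S$ consists of the zeros of the *natural map* (see [4])

$$\Phi(y):=\Pi_{\Gamma_P(x_0,y)}(y-f(y))-y,\qquad y\in\mathcal Y,\tag{1.2}$$

which is denoted by $\mathbf F_P^{\rm nat}(x_0,y)$ in [12].

The main theorem of Zhang, Xu and Zhang [12, Theorem 4.1] bounds the deviation of $S_Q(x)$ from $S$ when $(x,Q)$ is near $(x_0,P)$. It contains a general bound in terms of the growth of $\|\Phi\|$, a Hölder bound under metric regularity, and a local Hölder bound when $\Phi$ is a Lipschitz homeomorphism. Liu, Römisch and Xu [5] had obtained results of this type for stochastic generalized equations in which the normal cone does not depend on the measure.

The difficulty in (1.1) is that the feasible set moves. The proof in [12] first establishes Hölder continuity of the feasible set, using the Robinson–Ursescu theorem and covering arguments. It then obtains semicontinuity of minimizers by epi-convergence, proves a stability theorem for parametric programs with second order growth, and applies that theorem to the projection in (1.2). We know of no other published proof.

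That route can be shortened with classical tools. One can combine Robinson's error bound [7] with the square root estimate for projections onto nearby convex sets, found in various forms in Daniel [3], Attouch and Wets [1] and Yen [11]. See Chen, Guo, Guo and Wang [2] for a recent estimate of this kind. One must then still prove that the perturbed feasible sets satisfy a uniform error bound, estimate their Hausdorff distance, and convert that distance into a bound on projections.

Here we never compare the feasible sets. A Lagrange multiplier extends the inequality characterizing a projection from the feasible set to all of $\mathcal Y$. Two such inequalities then hold on the same set and can be added. The contributions of the paper are as follows.

- We derive the whole theorem from the resulting inequality (Lemma 2.1), under Assumptions 3.1–3.3 below. Beyond elementary compactness, the only tools are the separation theorem and, to see that $S\ne\emptyset$, Brouwer's theorem.
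- We obtain the exponent $1/2$, where [12] asserts some exponent in $(0,1)$, and we show that it cannot be increased (Example 4.1).
- We make two points in the original statement precise. The proof in [12] uses continuity of $f$ and $g$, which its listed assumptions do not imply and without which the theorem fails (Example 4.2). Also, its inverse growth function can be undefined at arbitrarily small arguments, so we extend it as a generalized inverse (Example 4.3).

The individual ingredients are classical. Boundedness of multipliers under a Slater condition goes back to Uzawa [10]; see Zowe and Kurcyusz [13] for cone constraints. Perturbing the Slater condition through support functions is the idea behind Rådström's cancellation law [6]. Adding two variational inequalities is the usual proof that a projection is nonexpansive. The natural map and the growth function are used as in [12], and the growth function argument appears earlier in [5]. What we contribute is the shorter argument assembled from these ideas, together with the examples.

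Section 2 proves the projection inequality. Section 3 states the assumptions and treats the unperturbed problem. Section 4 proves the theorem and gives the examples. All numbers and comments concerning [12] refer to its preprint of December 6, 2016.

## 2 Preliminaries

### 2.1 Notation

The spaces $\mathbb R^n$ and $\mathbb R^m$ carry the Euclidean norm, and $W^*$ carries the dual norm. We write $d(y,A)$ for the distance from $y$ to $A$, and $\mathbb D(A,B):=\sup_{y\in A}d(y,B)$, with $\mathbb D(\emptyset,B)=0$. An infimum over the empty set is $+\infty$. We fix $D>0$ not smaller than the diameter of $\mathcal Y$.

For a convex set $C$, the relation $v\in\mathcal N_C(p)$ means that $p\in C$ and $\langle v,z-p\rangle\le0$ for all $z\in C$. If $C$ is nonempty and closed, the projection $p=\Pi_C(w)$ is characterized by $w-p\in\mathcal N_C(p)$.

### 2.2 Some basic concepts

A map $h:\mathcal Y\to W$ is *$(-\mathcal K)$-convex* if

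$$h(tz+(1-t)z')-t\,h(z)-(1-t)\,h(z')\in\mathcal K\qquad(z,z'\in\mathcal Y,\ t\in[0,1]).$$

Expectations preserve this property, since $\mathcal K$ is closed and convex.

Let $\mathcal K^*:=\{\lambda\in W^*:\langle\lambda,k\rangle\ge0\text{ for all }k\in\mathcal K\}$. For a bounded map $h:\mathcal Y\to W$, define its feasible set and its *Slater margin* by

$$C(h):=\{z\in\mathcal Y:h(z)\in\mathcal K\},\qquad 
\mu(h):=\inf_{\lambda\in\mathcal K^*,\ \|\lambda\|=1}\ \sup_{z\in\mathcal Y}\ \langle\lambda,h(z)\rangle .$$

With $\|\cdot\|_\infty$ the supremum norm over $\mathcal Y$, the definition gives at once

$$\mu(h')\ge\mu(h)-\|h-h'\|_\infty.\tag{2.1}$$

The map $\Phi$ is *metrically regular* at $y^*\in S$ for $0$ if, for some $\alpha>0$, we have $d(y,\Phi^{-1}(q))\le\alpha\|q-\Phi(y)\|$ for all $(y,q)$ near $(y^*,0)$. It is a *locally Lipschitz homeomorphism* at $y^*$ if its restriction to a neighborhood of $y^*$ is Lipschitz and injective, with a Lipschitz inverse. We use these properties only at points $y\in\mathcal Y$.

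We use the separation theorem in the following form [8, Theorem 11.3]. If a nonempty convex subset of a finite dimensional space does not contain the origin, then some nonzero linear functional is nonpositive on it.

### 2.3 Quantitative stability of projections

**Lemma 2.1** *Let $h,h':\mathcal Y\to W$ be bounded and $(-\mathcal K)$-convex, with $\mu(h),\mu(h')\ge r>0$. If $w-p\in\mathcal N_{C(h)}(p)$ and $w'-p'\in\mathcal N_{C(h')}(p')$, then*

$$\|p-p'\|^2\le D\|w-w'\|+\frac Dr\big(\|w-p\|+\|w'-p'\|\big)\|h-h'\|_\infty.\tag{2.2}$$

**Proof.** Put $v:=w-p$. The set

$$A:=\{(t,u)\in\mathbb R\times W:\ t<\langle v,z-p\rangle\text{ and }u\in h(z)-\mathcal K\text{ for some }z\in\mathcal Y\}$$

is convex because $h$ is $(-\mathcal K)$-convex. It does not contain the origin because $v\in\mathcal N_{C(h)}(p)$. Hence there is $(\alpha,\lambda)\ne0$ with $\alpha t+\langle\lambda,u\rangle\le0$ on $A$. Since $A$ is invariant under decreasing $t$ and under subtracting elements of $\mathcal K$ from $u$, we get $\alpha\ge0$ and $\lambda\in\mathcal K^*$. Taking $u=h(z)$ and $t\uparrow\langle v,z-p\rangle$ gives

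$$\alpha\langle v,z-p\rangle+\langle\lambda,h(z)\rangle\le0\qquad\text{for all }z\in\mathcal Y.\tag{2.3}$$

Therefore $r\|\lambda\|\le\sup_z\langle\lambda,h(z)\rangle\le\alpha D\|v\|$. In particular $\alpha\ne0$, and we normalize $\alpha=1$.

Take $z=p'$ in (2.3). Since $h'(p')\in\mathcal K$, we have $\langle\lambda,h'(p')\rangle\ge0$, and so

$$\langle w-p,p'-p\rangle\le\langle\lambda,h'(p')-h(p')\rangle\le\frac Dr\|w-p\|\,\|h-h'\|_\infty .$$

The same bound holds with primed and unprimed letters exchanged. Inserting both bounds in the identity

$$\|p-p'\|^2=\langle w-w',p-p'\rangle+\langle w-p,p'-p\rangle+\langle w'-p',p-p'\rangle$$

gives (2.2). $\square$

### 2.4 Pseudometric

Distributions are compared by the pseudometric of [12]; see [9] for background. Namely, $\mathscr D_H(Q,P)$ is the supremum, over $x\in\mathcal X$ and $y,z\in\mathcal Y$, of

$$\max\big\{\|\mathbb E_Q[F(x,y,\xi)]-\mathbb E_P[F(x,y,\xi)]\|,\ \|\mathbb E_Q[G(x,y,z,\xi)]-\mathbb E_P[G(x,y,z,\xi)]\|\big\}.$$

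Only distributions for which these expectations exist are considered. We write

$$\Delta:=\mathscr D_H(Q,P)+\|x-x_0\|,\qquad 
\mathcal U_\delta:=\{(x,Q):x\in\mathcal X,\ \|x-x_0\|\le\delta,\ \mathscr D_H(Q,P)<\delta\}.$$

## 3 Existence of a solution to the SQVIP

**Assumption 3.1** *For every $y\in\mathcal Y$, we have $0\in\operatorname{int}\,(g(y,\mathcal Y)-\mathcal K)$.*

**Assumption 3.2** *There are $\delta_0>0$ and a $P$-integrable function $\kappa$ such that*

$$\max\big\{\|F(x,y,\xi)-F(x_0,y,\xi)\|,\ \|G(x,y,z,\xi)-G(x_0,y,z,\xi)\|\big\}\le\kappa(\xi)\|x-x_0\|$$

*whenever $\|x-x_0\|\le\delta_0$, $y,z\in\mathcal Y$ and $\xi\in\Xi$.*

**Assumption 3.3** *The functions $f$ and $g$ are finite and continuous on $\mathcal Y$ and $\mathcal Y\times\mathcal Y$, respectively.*

Assumption 3.1 is the Slater condition of [12]. It does not require $\mathcal K$ to have interior points. Assumption 3.2 is a part of Assumption 3.2 of [12].

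Assumption 3.3 is not listed in [12], but it is used there in the proofs of Proposition 3.1(iii) and Theorem 4.1(i). By dominated convergence, it holds whenever $F(x_0,\cdot,\xi)$ and $G(x_0,\cdot,\cdot,\xi)$ are bounded by a $P$-integrable function of $\xi$. In particular it holds when $\Xi$ is compact. We put $M:=\max_{y\in\mathcal Y}\|f(y)\|$.

**Proposition 3.1** *Let Assumptions 3.1 and 3.3 hold. Then:*

(i) *there is $r>0$ such that $\mu(g(y,\cdot))\ge2r$ for all $y\in\mathcal Y$;*

(ii) *$\Phi$ is continuous on $\mathcal Y$, and $S$ is nonempty and compact.*

**Proof.** Part (i). For each $y$, the set $g(y,\mathcal Y)-\mathcal K$ contains a ball of some radius $\varepsilon>0$ about $0$. Thus $\sup_z\langle\lambda,g(y,z)\rangle\ge\varepsilon$ for every unit vector $\lambda\in\mathcal K^*$, and $\mu(g(y,\cdot))>0$. By (2.1) and uniform continuity of $g$, the function $y\mapsto\mu(g(y,\cdot))$ is lower semicontinuous. It is therefore bounded away from zero on the compact set $\mathcal Y$.

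Part (ii). The sets $\Gamma_P(x_0,y)=C(g(y,\cdot))$ are nonempty, closed and convex, so $\Phi$ is well defined. Put $w(y):=y-f(y)$ and $p(y):=y+\Phi(y)\in\mathcal Y$. Since $\|w(y)-p(y)\|\le D+M$, Lemma 2.1 gives

$$\|p(y)-p(y')\|^2\le D\|w(y)-w(y')\|+\frac{2D(D+M)}r\,\|g(y,\cdot)-g(y',\cdot)\|_\infty .$$

Hence $p:\mathcal Y\to\mathcal Y$ is continuous. Its set of fixed points is $S$, which is therefore compact, and nonempty by Brouwer's theorem. $\square$

## 4 Stability of SQVIP

A second use of Lemma 2.1 shows that each perturbed solution almost solves the equation $\Phi=0$.

**Proposition 4.1** *Let Assumptions 3.1–3.3 hold. Put*

$$L:=\max\{1,\mathbb E_P[\kappa(\xi)]\},\qquad \delta:=\min\Big\{\delta_0,\frac r{2L}\Big\},\qquad \rho^2:=LD\Big(2+\frac{D+2M}r\Big).$$

*Then*

$$\|\Phi(y)\|\le\rho\,\Delta^{1/2}\qquad\text{for all }(x,Q)\in\mathcal U_\delta\text{ and }y\in S_Q(x).\tag{4.1}$$

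**Proof.** Fix such $x$, $Q$ and $y$. Put $h:=g(y,\cdot)$, $h':=\mathbb E_Q[G(x,y,\cdot,\xi)]$ and $f':=\mathbb E_Q[F(x,y,\xi)]$. Changing first $Q$ to $P$ and then $x$ to $x_0$, we find

$$\|f'-f(y)\|\le L\Delta\le r,\qquad\|h'-h\|_\infty\le L\Delta\le r.$$

By (2.1), both $h$ and $h'$ have margin at least $r$. Since $y\in S_Q(x)$, we have $-f'\in\mathcal N_{C(h')}(y)$. So Lemma 2.1 applies with

$$w=y-f(y),\qquad p=y+\Phi(y),\qquad w'=y-f',\qquad p'=y.$$

Here $\|w-p\|\le D+M$ and $\|w'-p'\|\le M+r$, whence

$$\|\Phi(y)\|^2\le DL\Delta+\frac Dr(D+2M+r)L\Delta=\rho^2\Delta.\qquad\square$$

For $\varepsilon,t\ge0$, define the growth function and its generalized inverse by

$$R(\varepsilon):=\inf\{\|\Phi(y)\|:y\in\mathcal Y,\ d(y,S)\ge\varepsilon\},\qquad 
\Upsilon(t):=\inf\{\varepsilon\ge0:R(\varepsilon)\ge t\}.$$

In [12], $\Upsilon(t)$ is defined as $\min\{\varepsilon\ge0:R(\varepsilon)=t\}$. Since $R$ is nondecreasing, the two definitions agree whenever this minimum exists.

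**Theorem 4.1** *Let Assumptions 3.1–3.3 hold in the setting of Section 1, and let $\delta$ and $\rho$ be as in Proposition 4.1.*

(i) *We have $\Upsilon(t)\to0$ as $t\downarrow0$, and*
$$\mathbb D(S_Q(x),S_P(x_0))\le\Upsilon\big(2\rho\,(\mathscr D_H(Q,P)+\|x-x_0\|)^{1/2}\big)\qquad\text{for all }(x,Q)\in\mathcal U_\delta.$$

(ii) *If $\Phi$ is metrically regular for $0$ at every point of $S_P(x_0)$, then there is $c>0$ such that*
$$\mathbb D(S_Q(x),S_P(x_0))\le c\,(\mathscr D_H(Q,P)+\|x-x_0\|)^{1/2}\qquad\text{for all }(x,Q)\in\mathcal U_\delta.$$

(iii) *If $\Phi$ is a locally Lipschitz homeomorphism at $y^*\in S_P(x_0)$, then there are $c>0$ and a neighborhood $\mathcal V$ of $y^*$ such that*
$$\|y-y^*\|\le c\,(\mathscr D_H(Q,P)+\|x-x_0\|)^{1/2}\qquad\text{for all }(x,Q)\in\mathcal U_\delta\text{ and }y\in S_Q(x)\cap\mathcal V.$$

**Proof.** Part (i). For $\varepsilon>0$, the continuous function $\|\Phi\|$ has no zero on the compact set $\{y\in\mathcal Y:d(y,S)\ge\varepsilon\}$. Hence $R(\varepsilon)>0$. Since $\Upsilon(t)\le\varepsilon$ for $t\le R(\varepsilon)$, it follows that $\Upsilon(t)\to0$.

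Let $y\in S_Q(x)$ and $t:=\rho\Delta^{1/2}$, so that $\|\Phi(y)\|\le t$ by (4.1). If $t=0$, then $y\in S$. If $t>0$, every $\varepsilon\le d(y,S)$ satisfies $R(\varepsilon)\le\|\Phi(y)\|<2t$. In both cases $d(y,S)\le\Upsilon(2t)$.

Part (ii). Consider the quotient $d(y,S)/\|\Phi(y)\|$ on $\mathcal Y\setminus S$. It is bounded near each point of $S$ by metric regularity with $q=0$, and near each other point of $\mathcal Y$ by continuity. As $\mathcal Y$ is compact, there is $\alpha>0$ with

$$d(y,S)\le\alpha\|\Phi(y)\|\qquad\text{for all }y\in\mathcal Y.\tag{4.2}$$

Now (4.1) gives the claim with $c=\alpha\rho$.

Part (iii). Let $\alpha$ be a Lipschitz constant for the inverse of $\Phi$ restricted to a neighborhood $\mathcal V$ of $y^*$. Since $\Phi(y^*)=0$, we have $\|y-y^*\|\le\alpha\|\Phi(y)\|$ on $\mathcal V\cap\mathcal Y$. Again (4.1) gives the claim with $c=\alpha\rho$. $\square$

This completes the proof. The remarks and examples below concern the scope of the theorem and are not used in proving it.

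**Remark 4.1** The theorem does not assert that $S_Q(x)\neq\emptyset$. This does hold for $(x,Q)\in\mathcal U_\delta$ if the perturbed expectations are continuous in $(y,z)$. Indeed, let $h'$ be as in the proof of Proposition 4.1, now for any $y\in\mathcal Y$. If $C(h')$ were empty, separating $0$ from the convex set $h'(\mathcal Y)-\mathcal K$ would give $\mu(h')\le0$, contrary to $\mu(h')\ge r$. The proof of Proposition 3.1(ii) then applies to the perturbed problem.

**Remark 4.2** The space $W$ may be any Banach space if the perturbed expectation of $G$ is continuous in $z$, as it is under Assumption 3.2(a) of [12]. In Lemma 2.1, replace the strict inequality defining $A$ by $t\le\langle v,z-p\rangle-s$, where $s>0$. For continuous $h$, the new set is the sum of a compact set and a closed cone. It is thus closed and convex, and the Hahn–Banach theorem separates it from the origin. The same computation gives
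$$\langle v,p'-p\rangle\le s+r^{-1}(D\|v\|+s)\|h-h'\|_\infty,$$
and we let $s\downarrow0$. Nothing else in the proof of the theorem changes.

**Example 4.1 (The exponent is sharp).** Let $\mathcal X=\Xi=[0,1]$, $\mathcal Y=[-1,1]^2$, $\mathcal K=\mathbb R_+$ and $x_0=0$. Let $P$ be the point mass at $0$, and put

$$F\equiv(0,1),\qquad G(x,y,z,\xi)=z_2-\max\{z_1^2,\,x+\xi\}.$$

Assumptions 3.1–3.3 hold, $\Gamma_P(0,y)=\{z\in\mathcal Y:z_2\ge z_1^2\}$, and $S=\{0\}$. For $y$ near $0$, the projection in (1.2) is $(s,s^2)$, where $s(3-2y_2+2s^2)=y_1$. So $\Phi$ is smooth near $0$, with $\Phi'(0)=\operatorname{diag}(-2/3,-1)$. The hypotheses of (ii) and (iii) therefore hold, and (4.2) gives $\Upsilon(t)\le\alpha t$.

For $t\in(0,1]$, take either $x=t$ and $Q=P$, or $x=0$ and $Q$ the point mass at $t$. In both cases $\Delta=t$ and $S_Q(x)=[-\sqrt t,\sqrt t\,]\times\{t\}$. Hence none of the three assertions holds with an exponent larger than $1/2$. An example of square root behavior for variational inequalities on moving sets is also given in [2, Section 4.2].

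**Example 4.2 (Assumption 3.3 cannot be omitted).** Let $\mathcal X=\mathcal Y=[-1,1]$, $\mathcal K=\mathbb R_+$ and $x_0=0$. Let $P$ be the standard exponential distribution, and consider only $Q=P$. The continuous function

$$\theta(y,\xi):=1-y^2e^{(1-y^2)\xi}$$

has expectation $1$ at $y=0$ and $0$ elsewhere. Let $b(y):=e^{-1/y^2}$, with $b(0):=0$, and put

$$F(x,y,\xi)=y,\qquad G(x,y,z,\xi)=b(y)z-x+\theta(y,\xi).$$

Assumptions 3.1 and 3.2 hold with $\kappa\equiv1$, both as stated here and as stated in [12]. Since $0\in\Gamma_P(0,y)$ for every $y$, we have $\Phi(y)=-y$. Thus $S=\{0\}$, the hypotheses of (ii) and (iii) hold, and $\Upsilon(t)=t$ for $t\le1$.

Now take $y\in(0,1]$ and $x=y\,b(y)$. Then $\Gamma_P(x,y)=[y,1]$, so $y\in S_P(x)$. As $y\downarrow0$, we have $y/x^\beta\to\infty$ for every $\beta>0$. All three assertions therefore fail, whatever the exponent.

Continuity of $f$ is needed as well. With $G\equiv1$ and $F=y-x+\theta(y,\xi)$, we have $S_P(0)=\emptyset$, while $x\in S_P(x)$ for every $x\in(0,1]$.

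**Example 4.3 (The growth function can jump).** Let $\mathcal Y=[0,1]$, $\mathcal K=\mathbb R_+$, $G\equiv1$ and $F=y\,d(y,Z)$, where $Z:=\{0\}\cup\{2^{-j}:j\ge0\}$. Assumptions 3.1–3.3 hold, $\Phi(y)=-y\,d(y,Z)$, and $S=Z$.

Let $a=2^{-j}$ with $j\ge1$, and let $\varepsilon\in(a/4,a/2]$. The smallest $y\in\mathcal Y$ with $d(y,Z)\ge\varepsilon$ is $a+\varepsilon$, so

$$R(\varepsilon)=\varepsilon(a+\varepsilon)\in\big(\tfrac5{16}a^2,\ \tfrac34a^2\big].$$

Moreover, $R(\varepsilon)=+\infty$ for $\varepsilon>1/4$. Hence $R$ takes none of the values $4^{-i}$, $i\ge1$, and $\min\{\varepsilon:R(\varepsilon)=t\}$ is undefined for a sequence of $t$ tending to $0$. This is why Theorem 4.1(i) is stated with the generalized inverse.
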